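# On the Exact Value of the Margin Distribution for Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin theory attributes the success of boosting to the distribution of margins, but which feature of that distribution matters has long been disputed. We answer the minimax form of this question, including the leading constant. Suppose that some voting classifier over $N$ base classifiers has margin distribution $P$. Let $\mu_P(q)$ be the average of its lowest $q$-fraction of margins, and let $\rho$ be the largest $q\le1$ such that $qm\,KL(\frac12+\frac12\mu_P(q)_+\|\frac12)\le\ln N$. We prove that the least expected error a booster can guarantee from $m$ examples is $(1+o(1))\rho/2$, uniformly in $P$. Here the base learner optimizes any criterion the booster chooses, and $m$ and the budget of calls are $N^{o(1)}$. Polynomially many calls suffice. When only a minimum margin is assumed, the same value is optimal among all learning algorithms, which gives the exact constant for weak-to-strong learning over large finite classes. For small margins of any fixed shape, it is optimal among polynomial-time algorithms, assuming a bipartite planted clique conjecture. With a base learner that only minimizes weighted error, it is attained up to a constant factor in the sample size.

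*Keywords:* classification, boosting, margin distribution, minimax error, computational lower bounds

## 1. Introduction

Boosting algorithms such as `AdaBoost` (Freund and Schapire, 1997) call a base learner repeatedly and predict by a weighted vote of its answers. Their test error often keeps falling after the training data have been fitted. Schapire et al. (1998) accounted for this through the *margins* of the vote.

A long discussion followed about how the margins should be summarized. Breiman (1999) proved a sharper bound in terms of the minimum margin, yet found that his algorithm `arc-gv`, which enlarges the minimum margin, predicts worse than `AdaBoost`. Reyzin and Schapire (2006) replied that the whole distribution must be examined, and suggested the average margin. Wang et al. (2011) proposed the Emargin. Gao and Zhou (2013) related these proposals through the $k$th margin and gave bounds involving the average and the variance. They observed that the right measure of a good margin distribution was unclear, and they asked for algorithms based on the theory.

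Comparing upper bounds cannot close this discussion, since the next bound may favor another statistic. We therefore ask a question with a definite answer:

> *If some voting classifier has margin distribution $P$, what is the smallest error that a boosting algorithm can guarantee?*

In this paper we answer it for every $P$, up to a factor $1+o(1)$, when the base class is large. The answer depends on $P$ through the *average of the lowest margins*, taken over a fraction that the sample size determines. The minimum margin, the $k$th margin and the mean–variance pair each give only partial information about this quantity.

The lower bound allows arbitrary selection criteria and arbitrary ways of combining the answers. We extend it in two cases to algorithms that see the whole base class: unconditionally for the minimum margin, and under a planted clique conjecture for polynomial-time algorithms and small margins.

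Sections 2 and 3 give notation and background. Section 4 introduces the lower-tail margin, Section 5 states the main results, and Section 6 proves them. Section 7 concludes.

## 2. Notations

Let $D$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $S=((x_1,y_1),\dots,(x_m,y_m))$ be drawn i.i.d. from $D$. Throughout, $m\ge5$ and $N\ge2$. Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$, and let $\mathcal C(\mathcal H)$ be its convex hull. The *margin distribution* $P_f$ of $f\in\mathcal C(\mathcal H)$ is the law of $yf(x)$ under $D$. We write $u_+=\max\{u,0\}$ and $[n]=\{1,\dots,n\}$.

For a distribution $P$ on $[-1,1]$, let $M\sim P$, let $F$ be its distribution function, and let $F^{-1}$ be its quantile function. We write $\lambda P$ for the law of $\lambda M$, and $\delta_\gamma$ for the point mass at $\gamma$. The pair $(\mathcal H,D)$ is a *$P$-problem* if some $f\in\mathcal C(\mathcal H)$ has margins at least as large as $P$, that is,
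$$\Pr_D[yf(x)\le t]\le F(t)\quad\text{for all }t.$$

In a *call* to the base learner, one specifies a real score $\Psi(h)$ for every function $h:\mathcal X\to\{\pm1\}$ and receives a member of $\mathcal H$ of highest score. Ties are broken by a fixed ordering of all functions. This covers weighted error, squared error and impurity criteria. It also covers randomized selection: adding independent Gumbel variables to the scores returns $h$ with probability proportional to $e^{\Psi(h)}$.

A *booster* is a randomized algorithm that receives $S$, makes adaptive calls, and outputs an arbitrary classifier. It may evaluate the returned functions anywhere and has unlimited computing time, but it has no other access to $\mathcal H$. Define
$$R(P,m,N,Q)=\inf_{\text{boosters with }\le Q\text{ calls}}\ \ \sup_{P\text{-problems with }|\mathcal H|\le N}E[\text{generalization error}].$$
The expectation is over $S$ and the booster's coins. The booster may know $P$, $N$ and $\mathcal X$.

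For $u\in[-1,1]$, put
$$\kappa(u)=KL\Big(\frac{1+u_+}2\,\Big\|\,\frac12\Big)=\sup_{\eta\ge0}\,(\eta u-\ln\cosh\eta)=\sum_{j\ge1}\frac{u_+^{2j}}{2j(2j-1)}.$$
This function is convex and nondecreasing, and
$$\frac{u_+^2}2\le\kappa(u)\le u_+^2\ln2,\qquad \kappa\big(\min\{1,u+2/m\}\big)\le\kappa(u)+\frac{\ln(em)}m.\tag{1}$$
The last inequality holds because the largest increment is $\kappa(1)-\kappa(1-2/m)$, the binary entropy of $1/m$.

## 3. Background

Let $|\mathcal H|=N$ and $\tau=\Pr_S[yf(x)\le\theta]$. At constant confidence, Gao and Zhou (2013) bound the error of every voting classifier by $\tau+O(\sqrt{\tau B}+B)$, where $B=\ln N\ln m/(\theta^2m)$. Grønlund et al. (2019, 2020) proved nearly matching lower bounds, and the remaining logarithmic gap has since been closed.

**Theorem 1** (Larsen and Schalburg, 2025). *With probability at least $1-\delta$, for all $f\in\mathcal C(\mathcal H)$ and all $\theta\in(0,1]$ with $b:=\ln N/(\theta^2m)<1/e$,*
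$$\Pr_D[yf(x)\le0]\le\tau+O\bigg(\sqrt{\tau\Big(b\ln\frac e\tau+\frac{\ln(e/\delta)}m\Big)}+b\ln\frac1b+\frac{\ln(e/\delta)}m\bigg).$$

Such bounds certify a classifier that has already been found. They do not say whether a booster can find it, or whether another rule would do better. For the minimum margin, the best achievable error is known up to constant factors.

**Theorem 2** (Larsen and Ritzert, 2022). *On $\delta_\gamma$-problems whose base class has VC dimension $d$, a booster can reach error $O((d/\gamma^2+\ln(1/\delta))/m)$ with probability $1-\delta$. For $d=\Omega(\ln(1/\gamma))$, this rate is optimal up to a constant factor.*

`AdaBoost` loses a logarithmic factor against this rate (Høgsgaard, 2026). Da Cunha et al. (2026) refine Theorem 2 for particular base classes, again up to constants.

When some margins are negative, convex surrogates and kernel methods lose a factor of about $1/\theta$ against the margin error (Ben-David et al., 2012; Daniely et al., 2014). Hardness of approximation for halfspaces was proved by Daniely (2016) and Diakonikolas et al. (2019). These results concern worst-case ratios at a single margin level. We know of no earlier work that determines the optimal error for a given margin distribution and sample size.

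## 4. The Lower-Tail Margin

For $q\in(0,1]$, the *lower-tail margin* of $P$ is
$$\mu_P(q)=\frac1q\int_0^qF^{-1}(v)\,dv.$$
It increases from the minimum margin, as $q\to0$, to the average margin, at $q=1$. For $r\ge0$, define the *critical mass*
$$\rho(P,r)=\max\{q\in[0,1]:\ q\,\kappa(\mu_P(q))\le r\}.\tag{2}$$
The product in Eqn. 2 is read as zero at $q=0$. It is continuous and nondecreasing in $q$.

We will take $r=\ln N/m$. A region of probability $q$ contains about $qm$ examples, and a random classifier reaches average margin $\mu$ on them with probability about $e^{-qm\kappa(\mu)}$. So $\rho$ is the mass of the largest region where the voters do no better, on average, than the luckiest of $N$ random classifiers.

The lower-tail margin is the conditional value-at-risk of Rockafellar and Uryasev (2000), and it is the soft margin maximized by `LPBoost` (Demiriz et al., 2002). The endpoint $\rho(P,0)$ is a buffered probability, whose relation to the hinge loss is known (Norton et al., 2017).

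**Theorem 3.** *The critical mass has the following properties.*

1. *$\rho(P,r)\ge\min\{1,r/\ln2\}$, and $\rho(P,r)\le\rho(P,cr)\le c\,\rho(P,r)$ for $c\ge1$.*
2. *For $\gamma>0$, $\rho(\delta_\gamma,r)=\min\{1,r/\kappa(\gamma)\}$.*
3. *If $P$ has mass $\tau$ at $-1$ and mass $1-\tau$ at $\theta>0$, then $\rho(P,0)=\min\{1,\tau(1+\theta)/\theta\}$.*
4. *If $P$ has mean $\bar\mu>0$ and variance $\sigma^2$, then $\rho(P,r)\le(\sigma+\sqrt{2r})^2/(\bar\mu^2+\sigma^2)$.*
5. *$\rho(P,r)\le\rho(P',r)$ for all $r$ if and only if $\mu_P(q)_+\ge\mu_{P'}(q)_+$ for all $q$.*

The proof is in Section 6.1.

## 5. Main Results

Our main theorem says that the optimal error is half the critical mass.

**Theorem 4.** *Let $N\to\infty$ with $m^7\le Q\le N^{o(1)}$. Then, uniformly over all distributions $P$ on $[-1,1]$,*
$$R(P,m,N,Q)=\Big(\frac12+o(1)\Big)\,\rho\Big(P,\frac{\ln N}m\Big).$$

The approximation is multiplicative, so it remains sharp when the error tends to zero. The theorem follows from two non-asymptotic bounds.

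The upper bound uses a random threshold. Given a nonincreasing function $G\ge0$ and a vote $g\in\mathcal C(\mathcal H)$, draw $U$ uniformly from $[0,1]$ and
$$\text{predict }+1\text{ at }x\quad\text{if and only if}\quad U<\frac{G(-g(x))}{G(g(x))+G(-g(x))}.\tag{3}$$

---

**Algorithm 1.** Input: the sample $S$ and parameters $\eta\ge0$, $\theta$ with $\eta\theta>\ln\cosh\eta$.

Let $G(a)=\max_{0\le s\le\eta}\,[s\theta-\ln(\cosh s+a\sinh s)]$.

For $t=1,\dots,m$:

1. Draw $m^6$ base classifiers independently from $w_t(h)\propto\exp\big(\sum_{i<t}s_iy_ih(x_i)\big)$, and let $g_t$ be their average.
2. Let $s_t$ attain the maximum in $G(y_tg_t(x_t))$.

Output: rule (3) applied to $g_t$, for a uniformly random $t\in[m]$.

---

This is a multiplicative update in the family of Winnow (Littlestone, 1988). The step size and the threshold are matched so that no constant is lost.

**Theorem 5.** *For every $P$,*
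$$R(P,m,N,m^7)\le\frac12\,\rho\Big(P,\frac{\ln N+2}m\Big).$$
*Moreover, for each $\epsilon\in(0,1]$ there is a single booster, making at most $m^{12}$ calls, whose expected error for every finite $\mathcal H$ and every $D$ is at most*
$$(1+\epsilon)\bigg[\frac12\inf_{f\in\mathcal C(\mathcal H)}\rho\Big(P_f,\frac{\ln|\mathcal H|+2}m\Big)+\frac{5\ln m}{\epsilon m}\bigg].$$

The proof is in Section 6.2. If $m\to\infty$ and $\ln m=o(\ln|\mathcal H|)$, the last term is negligible by Theorem 3(1). Thus $P$ need not be known in advance.

**Theorem 6.** *Let $\epsilon\in(0,1/9)$ and $Q\ge1$ satisfy $\epsilon^2\ln(N/Q)\ge\ln(6m/\epsilon)$. Then for every $P$,*
$$R(P,m,N,Q)\ge\frac{1-9\epsilon}2\,\rho\Big(P,\frac{\ln(N/Q)}m\Big).$$

The proof is in Section 6.3. Together with Theorem 3, these results place the earlier proposals.

*The minimum margin.* A larger minimum margin helps only when the critical mass is small enough. Compare $P=\delta_{0.1}$ with the law $P'$ that has mass $0.001$ at $0.05$ and the rest at $0.5$. At $r=10^{-3}$, the optimal error for $P$ is about twenty times that for $P'$. At $r=10^{-6}$, it is about a quarter. Reversals of the kind Breiman observed are therefore compatible with an optimal use of margins. Theorem 3(5) says exactly when one distribution is better at every sample size.

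*The $k$th margin.* Suppose we know only that all but a $\tau$-fraction of the margins are at least $\theta$. By Theorem 1, exhaustive search reaches error $\tau+o(1)$ as $m/\ln N\to\infty$. Yet no booster with $N^{o(1)}$ examples and calls can guarantee less than $(\frac12-o(1))\min\{1,\tau(1+\theta)/\theta\}$. The size of the negative margins matters, as well as their number.

*The average and the variance.* Theorems 3(4) and 5 give error at most
$$\frac{\big(\sigma+\sqrt{2(\ln N+2)/m}\big)^2}{2(\bar\mu^2+\sigma^2)}.$$
This supports the mean–variance objective of Shen and Li (2010) and Gao and Zhou (2013). Its limit as $m\to\infty$ is half the C-bound of Lacasse et al. (2006). When $\bar\mu^2+\sigma^2\le\bar\mu$, the law supported on $\{0,(\bar\mu^2+\sigma^2)/\bar\mu\}$ shows that this limit cannot be lowered.

We next consider algorithms that know $\mathcal H$ completely. For the minimum margin this brings no advantage.

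**Theorem 7.** *Let $\mathcal H$ be the $N$ coordinate functions on $\{\pm1\}^N$, and let $m\to\infty$ with $\ln m=o(\ln N)$. Uniformly in $\gamma\in(0,1]$, the minimax expected error on $\delta_\gamma$-problems, over all learning algorithms, is*
$$(1+o(1))\min\Big\{\frac12,\ \frac{\ln N}{2m\,\kappa(\gamma)}\Big\}.$$

The proof is in Section 6.4. For small $\gamma$, the second term is asymptotically $\ln N/(\gamma^2m)$, with constant one.

For other margin distributions, exhaustive search can beat $\rho/2$. We give conditional evidence that polynomial-time algorithms cannot when the margins are small. We use the following instance of the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). On each side, the planted set is polynomially smaller than the square root of the size of that side.

**Assumption 1.** *Consider an $n^7\times n^{15}$ matrix of independent fair bits, with its rows divided into $n^3$ blocks of size $n^4$. In the planted version, choose one uniformly random row from each block and a uniformly random set of $n^7$ columns, and set their intersections to $1$. No randomized polynomial-time test distinguishes the two versions with advantage bounded away from zero as $n\to\infty$.*

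**Theorem 8.** *Fix $P$ and $\alpha>0$, and let $\rho_\infty=\max\{q\in[0,1]:q\,\mu_P(q)_+^2\le2/\alpha\}$. For a positive integer $C$ and $n\to\infty$, put*
$$\lambda=n^{-3},\qquad N=n^C,\qquad m=\lceil\alpha\lambda^{-2}\ln N\rceil,$$
*and let $\mathcal H$ be the coordinate functions on $\{\pm1\}^N$.*

1. *We have $\rho(\lambda P,\ln N/m)\to\rho_\infty$. Expected error $\rho_\infty/2+o(1)$ is attainable on all $\lambda P$-problems in polynomial time.*
2. *Under Assumption 1, for every $\epsilon>0$ and all large enough $C$, no polynomial-time learner has expected error at most $\rho_\infty/2-\epsilon$ on all $\lambda P$-problems for all large $n$. The learner may output any classifier that can be evaluated in polynomial time.*

The proof is in Section 6.5. This is our only conditional result.

Finally, we consider the classical base learner, which only minimizes weighted training error.

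**Theorem 9.** *For every $P$ there is a booster that makes $O(m^4)$ calls, each minimizing a nonnegatively weighted training error, and whose expected error on $P$-problems with $|\mathcal H|\le N$ is at most*
$$\frac12\,\rho\Big(\tfrac12P,\frac{\ln N+3}m\Big)\le\frac12\,\rho\Big(P,\frac{6(\ln N+3)}m\Big).$$
*For classes of VC dimension at most $d$, the same holds with $\ln N$ replaced by $C_1d$, where $C_1$ is an absolute constant.*

The proof is in Section 6.6. The factor $\frac12$ is kept, and only a constant factor in the sample size is lost. Taking $N=2^d$ in Theorem 6 shows that the VC bound is optimal in the same sense when $\ln(mQ)=o(d)$.

## 6. Proofs

We start with four lemmas. The first is a dual form of the critical mass. Let $\Gamma$ be the set of pairs $(\eta,\theta)\in[0,\ln m]\times[-1,1]$ whose entries are multiples of $m^{-2}$, so that $|\Gamma|<m^5$. Write $\Delta=\eta\theta-\ln\cosh\eta$.

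**Lemma 1.** *If $r\ge0$ and $\rho:=\rho(P,r+1/m)<1$, then some $(\eta,\theta)\in\Gamma$ satisfies*
$$\Delta>0\qquad\text{and}\qquad r+\eta E(\theta-M)_+\le\rho\,\Delta.$$
*If $P$ is supported on $[-\frac12,\frac12]$, we may take $\eta\le1$.*

*Proof.* Fix $q\in(\rho,1]$ and let $u=\mu_P(q)$. Then $q\kappa(u)>r+1/m$, so $u>0$.

The function $\eta\mapsto\eta u-\ln\cosh\eta$ increases to its supremum $\kappa(u)$ at $\operatorname{artanh}u\in(0,\infty]$. Its derivative is at most $\min\{1,2e^{-2\eta}\}$. Let $\eta$ be $\min\{\operatorname{artanh}u,\ln m\}$ rounded down to the grid. Then $\eta u-\ln\cosh\eta\ge\kappa(u)-2/m^2$. If $u\le\frac12$, then $\eta\le1$.

At $\theta=F^{-1}(q)$ we have $qu=q\theta-E(\theta-M)_+$. The right side is $1$-Lipschitz in $\theta$. After rounding $\theta$ to the grid,
$$q\Delta-\eta E(\theta-M)_+\ge q\kappa(u)-\frac{2+\ln m}{m^2}>r.$$
In particular $\Delta>0$. Since $\Gamma$ is finite, letting $q$ decrease to $\rho$ proves the lemma. ∎

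The next lemma supplies the factor $\frac12$. Random thresholds play the same role in the hard-core lemma of Holenstein (2005).

**Lemma 2.** *If $G\ge0$ is convex and $G(0)>0$, then rule (3) errs on $(x,y)$ with probability at most $G(yg(x))/(2G(0))$.*

*Proof.* With $a=yg(x)$, the error probability is $G(a)/(G(a)+G(-a))$. By convexity the denominator is at least $2G(0)$. ∎

**Lemma 3.** *Let $q,u\in[0,1]$. Let $B_1,\dots,B_k$ be i.i.d., equal to $0$ with probability $1-q$ and to $\pm1$ with probability $q(1\pm u)/2$. Put $\Lambda=\prod_i(1+uB_i)$. If $\epsilon\in(0,1/6)$ and $kq\kappa(u)\le(1-6\epsilon)\ell$, then*
$$\Pr[\Lambda>e^{(1-2\epsilon)\ell}]\le e^{-\epsilon^2\ell}.$$

*Proof.* Let $Z=\ln(1+uB_1)\le\ln2$. Then $EZ=q\kappa(u)$. The inequality $t\ln^2t\le(t-1)^2$ gives $EZ^2\le qu^2\le2q\kappa(u)$. Since $e^z\le1+z+z^2$ for $z\le1$,
$$E\Lambda^\epsilon\le\exp\big(\epsilon(1+2\epsilon)kq\kappa(u)\big)\le e^{\epsilon(1-3\epsilon)\ell}.$$
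Now apply Markov's inequality. ∎

For $T\subseteq[N]$, define a distribution $D_T$ on $\{\pm1\}^N\times\{\pm1\}$ with parameters $q,u\in[0,1]$.

- With probability $1-q$, it gives the *easy example* $((1,\dots,1),+1)$.
- Otherwise it gives a *core example*. The label $y$ is uniform. The signs $yx_j$ are independent of each other and of $y$, with mean $u$ for $j\in T$ and mean $0$ for $j\notin T$.

The last lemma is a soft-covering argument in the style of Wyner (1975).

**Lemma 4.** *Let $T$ contain one uniformly random coordinate from each of $K$ disjoint groups of size $b$. Suppose $\epsilon\in(0,1/6)$ and $(m+1)q\kappa(u)\le(1-6\epsilon)\ln b$. Then every learner given $m$ examples from $D_T$ has expected error at least $q/2-2Kb^{-\epsilon^2}$, on average over $T$.*

*Proof.* Every classifier has error at least $q/2$ under $D_\emptyset$. It therefore suffices to show that $m+1$ examples from $D_T$, mixed over $T$, are within total variation $2Kb^{-\epsilon^2}$ of $D_\emptyset^{m+1}$.

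Condition on the labels and on which examples are core. These have the same law in both experiments, and given them the groups are independent. The likelihood ratio of one group is $b^{-1}\sum_j\Lambda_j$, where
$$\Lambda_j=\prod_{i\text{ core}}(1+uy_ix_{ij}).$$
Under $D_\emptyset$ the $\Lambda_j$ are i.i.d. with mean one. Split each at $t=b^{1-2\epsilon}$. The part below $t$ has variance at most $t$, so
$$\frac12E_\emptyset\Big|\frac1b\sum_j\Lambda_j-1\Big|\le\frac12\sqrt{t/b}+E_\emptyset\big[\Lambda_1I[\Lambda_1>t]\big].$$
Averaged over the conditioning, the last term is the probability in Lemma 3 with $\ell=\ln b$. Each group thus contributes at most $2b^{-\epsilon^2}$. Summing over the groups completes the proof. ∎

### 6.1 Proof of Theorem 3

Part 1 follows from $\kappa\le\ln2$ and the fact that $\kappa(\mu_P(q))$ is nondecreasing in $q$. Part 2 is immediate. For part 3, note that $q\mu_P(q)=q\theta-\tau(1+\theta)$ when $q\ge\tau$.

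For part 4, let $q=\rho(P,r)>0$ and let $U$ be uniform on $[0,1]$. The Cauchy–Schwarz inequality for the covariance of $F^{-1}(U)$ and $I[U\le q]$, followed by Eqn. 1, gives
$$\bar\mu\sqrt q-\sigma\sqrt{1-q}\le\sqrt q\,\mu_P(q)\le\sqrt{2r}.$$
Hence
$$
\begin{aligned}
(\bar\mu^2+\sigma^2)\sqrt q&=\bar\mu\big(\bar\mu\sqrt q-\sigma\sqrt{1-q}\big)+\sigma\big(\sigma\sqrt q+\bar\mu\sqrt{1-q}\big)\\
&\le\sqrt{\bar\mu^2+\sigma^2}\,\big(\sqrt{2r}+\sigma\big).
\end{aligned}
$$

In part 5, sufficiency is clear. Conversely, if $\mu_P(q)_+<\mu_{P'}(q)_+$, take $r=q\kappa(\mu_P(q))$. Then $\rho(P,r)\ge q>\rho(P',r)$. ∎

### 6.2 Proof of Theorem 5

Run Algorithm 1 with $(\eta,\theta)\in\Gamma$ and $\Delta>0$. Its function $G$ is a maximum of convex nonincreasing functions of $a$. Taking $s=0$ and $s=\eta$ shows that $G\ge0$ and $G(0)\ge\Delta$.

Fix $f\in\mathcal C(\mathcal H)$, and put
$$M_t=y_tf(x_t),\qquad a_t=E_{h\sim w_t}[y_th(x_t)],\qquad W_t=\sum_{h\in\mathcal H}\exp\Big(\sum_{i<t}s_iy_ih(x_i)\Big).$$
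Then $W_1\le N$ and $W_{t+1}/W_t=\cosh s_t+a_t\sinh s_t$. Also,
$$\ln W_{m+1}\ge\max_{h\in\mathcal H}\sum_ts_ty_th(x_t)\ge\sum_ts_tM_t\ge\sum_t\big[s_t\theta-\eta(\theta-M_t)_+\big].$$
Together these give
$$\sum_t\big[s_t\theta-\ln(\cosh s_t+a_t\sinh s_t)\big]\le\ln N+\eta\sum_t(\theta-M_t)_+.\tag{4}$$

For $s\le\ln m$, the function $a\mapsto\ln(\cosh s+a\sinh s)$ has Lipschitz constant $e^s\sinh s\le m^2/2$ on $[-1,1]$. Moreover, $E|y_tg_t(x_t)-a_t|\le m^{-3}$. Replacing each $a_t$ by $y_tg_t(x_t)$ in Eqn. 4 therefore costs at most $\frac12$ in expectation. By the choice of $s_t$,
$$\sum_tE\,G(y_tg_t(x_t))\le\ln N+1+\eta m\,E_D(\theta-yf(x))_+.$$

The vote $g_t$ is independent of $(x_t,y_t)$. By Lemma 2, the expected error of the output is at most
$$\frac{(\ln N+1)/m+\eta\,E_D(\theta-yf(x))_+}{2\Delta}.\tag{5}$$
On a $P$-problem, some $f$ satisfies $E_D(\theta-yf(x))_+\le E(\theta-M)_+$. Lemma 1 with $r=(\ln N+1)/m$ now proves the first claim when the critical mass is below one. Otherwise a fair coin suffices.

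For the second claim, run Algorithm 1 in parallel for all pairs in $\Gamma$ with $\Delta>0$, and add the fair coin. This gives at most $m^5$ experts. An expert's loss in round $t$ is the probability, over $U$, that its current rule errs on $(x_t,y_t)$.

Combine the experts by `Hedge` with multiplier $e^{-\epsilon}$ (Freund and Schapire, 1997). If some expert has total loss $L$, then `Hedge` has total loss at most
$$\frac{\epsilon L+5\ln m}{1-e^{-\epsilon}}\le(1+\epsilon)\Big(L+\frac{5\ln m}\epsilon\Big).$$
Output the rule of an expert drawn from the `Hedge` weights at a uniformly random round. For each $f$, Eqn. 5 and Lemma 1 applied to $P_f$ give the stated bound. ∎

### 6.3 Proofs of Theorems 6 and 4

We hide the useful voters among random classifiers. Random base classes go back to the lower bound of Freund (1995), and were used for margin bounds by Grønlund et al. (2019). The feature we exploit is that a *single* voter reveals only the average margin on the hard region, whatever the shape of the margin distribution there.

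**The margins.** Put
$$\ell=\ln(N/Q),\qquad K=2m,\qquad q=(1-7\epsilon)\rho(P,\ell/m)>0.$$
The hypothesis implies $N\ge2K$ and $\epsilon\ell\ge\ln(em)$.

Let $V_0$ be $F^{-1}(qU)$ rounded up to a multiple of $1/m$, where $U$ is uniform on $[0,1]$. Let $V$ equal $1$ with probability $p$ and $V_0$ otherwise, where $p$ is the least number at least $1/(2m)$ for which $u:=EV\ge0$. Then $u\le(\mu_P(q)+2/m)_+$. By Eqn. 1,
$$mq\kappa(u)\le(1-7\epsilon)\ell+\ln(em)\le(1-6\epsilon)\ell.\tag{6}$$
Also,
$$q\Pr[V\le t]\le(1-p)F(t)\qquad\text{for all }t<1.\tag{7}$$

**The random problem.** Let $\mathcal X=\{0\}\cup[L]$. We will let $L\to\infty$ with everything else fixed, and $o(1)$ refers to this limit.

The point $0$ has mass $1-q$ and label $+1$, and every base classifier is $+1$ there. The remaining mass is uniform on $[L]$. Independently for each $x\in[L]$:

1. Draw a uniform label $y(x)$ and an independent copy $V_x$ of $V$.
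2. Draw a uniformly random subset of $[K]$ of size $m(1+V_x)$.
3. Set $h_j(x)=y(x)$ for $j$ in this subset, and $h_j(x)=-y(x)$ for the other $j\in[K]$.

Let $\nu$ be the uniform distribution on functions $g$ with $g(0)=+1$. Draw independent *decoys* $g_1,\dots,g_{N-K}$ from $\nu$. The class $\mathcal H$ consists of the $h_j$ and the decoys.

The vote $K^{-1}\sum_jh_j$ has margin $V_x$ at $x\in[L]$ and margin $1$ at $0$. Since $V$ takes finitely many values, Eqn. 7 and the law of large numbers show that this is a $P$-problem with probability $1-o(1)$.

**The decoy run.** Fix a booster. Run it with the same sample and coins, but with the decoys alone as the base class. Its output is independent of the unsampled labels. Hence its expected error on $[L]$ is at least $(q/2)(1-m/L)$.

Let $\mathcal B$ be the set of functions that rank strictly above the returned answer in at least one call of this run, with ties resolved by the fixed ordering. If no $h_j$ lies in $\mathcal B$, the real run and the decoy run coincide. We claim that
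$$E[\nu(\mathcal B)]\le\frac Q{N-K+1}\le2e^{-\ell}.\tag{8}$$

To see this, add one more independent decoy $g_0$ and run the booster on the enlarged set of decoys. If $g_0\in\mathcal B$, then $g_0$ differs from all other decoys, and it is returned at the first call where it ranks above them. At most $Q$ of the $N-K+1$ decoys are both distinct from the others and returned. The decoys are exchangeable, so Eqn. 8 follows.

**Change of measure.** Condition on the sample, the decoys and the coins. This fixes $\mathcal B$. For a single $j$, the values $h_j(x)$, $x\in[L]$, are then independent. They are uniform at unsampled points, and $y(x)h_j(x)$ has mean $u$ at sampled points. Thus $h_j$ has density
$$\Lambda(h)=\prod_{\text{sampled }x\in[L]}\big(1+u\,y(x)h(x)\big)$$
with respect to $\nu$.

Unconditionally, $\Lambda(h_j)$ can be coupled with the variable of Lemma 3, for $k=m$, unless a point of $[L]$ is sampled twice. That event has probability at most $m^2/L$. By Eqns. 6 and 8,
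$$
\begin{aligned}
\Pr[h_j\in\mathcal B]&\le e^{(1-2\epsilon)\ell}E[\nu(\mathcal B)]+\Pr\big[\Lambda(h_j)>e^{(1-2\epsilon)\ell}\big]\\
&\le2e^{-2\epsilon\ell}+e^{-\epsilon^2\ell}+o(1).
\end{aligned}
$$
A union bound over $j$ shows that the two runs differ with probability at most $6me^{-\epsilon^2\ell}+o(1)\le\epsilon+o(1)$.

When the runs differ, their errors on $[L]$ differ by at most $q$. The real run therefore has expected error at least $q(\frac12-\epsilon)-o(1)$. Discarding the draws that are not $P$-problems costs another $o(1)$. All these terms are uniform in the booster. Since $(1-7\epsilon)(1-2\epsilon)>1-9\epsilon$, a large enough $L$ proves Theorem 6. ∎

For Theorem 4, apply Theorem 5, and apply Theorem 6 with $\epsilon\to0$ slowly enough. Both $\ln N+2$ and $\ln(N/Q)$ equal $(1+o(1))\ln N$. By Theorem 3(1), these changes alter $\rho$ by a factor $1+o(1)$, uniformly in $P$. ∎

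### 6.4 Proof of Theorem 7

The upper bound follows from Theorems 5 and 3(2).

For the lower bound, fix $\epsilon\in(0,1/7)$ and use Lemma 4 with
$$K=m^3,\qquad b=\lfloor N/K\rfloor,\qquad u=\min\{1,\gamma+1/m\},\qquad q=(1-7\epsilon)\rho(\delta_\gamma,\ln N/m).$$
Here $\ln b=(1-o(1))\ln N$. By Eqn. 1, eventually
$$(m+1)q\kappa(u)\le(1+1/m)\big[(1-7\epsilon)\ln N+\ln(em)\big]\le(1-6\epsilon)\ln b,$$
so the lemma applies.

Under $D_T$, the average of the coordinates in $T$ has margin below $\gamma$ with probability at most $e^{-m/2}$. This follows from Hoeffding's inequality if $u<1$, and is trivial if $u=1$. Move this exceptional mass to the easy example. The result is a $\delta_\gamma$-problem.

On average over $T$, every learner has expected error at least
$$q/2-2m^3b^{-\epsilon^2}-(m+1)e^{-m/2}$$
on these problems. Since $q\ge(1-7\epsilon)/m$, the last two terms are $o(q)$. Finally let $\epsilon\to0$. ∎

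### 6.5 Proof of Theorem 8

We have $\kappa(\lambda u)=(1+O(\lambda^2))\lambda^2u_+^2/2$ uniformly in $u$, and $\ln N/m=(1+o(1))\lambda^2/\alpha$. With Theorem 3(1), this gives $\rho(\lambda P,\ln N/m)\to\rho_\infty$. Algorithm 1 can be run in polynomial time by listing $\mathcal H$. This proves part 1.

For part 2 we use Gaussian rejection kernels (Ma and Wu, 2015) and a variant of the dense Bernoulli rotations of Brennan and Bresler (2020). We split each margin into its mean and a centered fluctuation. The planted clique hides the fluctuation computationally, and Lemma 4 hides the mean statistically. Real arithmetic is carried out to polynomially many bits, with negligible effect.

**The target problems.** Choose a positive rational $q\in(\rho_\infty-\epsilon,\rho_\infty)$. Then $q\mu_P(q)_+^2<2/\alpha$. We can therefore choose constants $c>0$ and $\delta\in(0,1/7)$, and a finitely supported variable $V$ with rational values and probabilities, such that
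$$V-c\ \text{ stochastically dominates }F^{-1}(qU),\qquad v:=EV\ge0,\qquad \alpha qv^2/2\le1-7\delta.$$
Put $\lambda'=\lambda\sqrt{\pi/2}$. For a standard Gaussian $Z$ and bounded $w$,
$$E\,\operatorname{sgn}(Z+\lambda'w)=\lambda w+O(\lambda^3).$$

For $J\subseteq T\subseteq[N]$, define $D_{J,T}$ as follows. With probability $1-q$, output the easy example. Otherwise draw independently a uniform label $y$, one copy of $V$, and standard Gaussians $Z_j$. Set
$$x_j=y\operatorname{sgn}(Z_j+\lambda'v_j),\qquad v_j=\begin{cases}V&j\in J,\\ v&j\in T\setminus J,\\ 0&j\notin T.\end{cases}$$

Suppose $|J|=n^7$. By Hoeffding's inequality, the average of the coordinates in $J$ has margin at least $\lambda(V-c)$ on a core example, except with probability $e^{-\Omega(n^7\lambda^2)}=e^{-\Omega(n)}$. Moving the exceptional mass to the easy example shows that $D_{J,T}$ is within $e^{-\Omega(n)}$ of a $\lambda P$-problem.

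If instead $J=\emptyset$, then $D_{J,T}$ is the distribution $D_T$ of Lemma 4, with $u=\lambda v+O(\lambda^3)$ and $u\ge0$.

**The reduction.** Starting from the matrix in Assumption 1, perform three steps.

*Step 1.* Let $\beta=n^{-1/2}$, and let $\phi$ be the standard Gaussian density. Replace each $1$ by a draw from $\mathcal N(\beta,1)$. Replace each $0$ by a draw from the density proportional to $(2\phi(z)-\phi(z-\beta))_+$, using rejection sampling.

The expression in parentheses is negative only when $z>\beta^{-1}\ln2+\beta/2$. Hence a fair bit is mapped to within $e^{-\Omega(n)}$ of $\mathcal N(0,1)$. Up to total variation $o(1)$, we now have a standard Gaussian matrix with $\beta$ added at the planted entries.

*Step 2.* For each row block, draw an independent $n^4\times n^4$ matrix $W$ with i.i.d. entries distributed as $V-v$. Put $A=(\lambda'/\beta)W$.

A $k\times k$ matrix with independent, centered, uniformly bounded entries has operator norm $O(\sqrt k)$ with probability $1-e^{-\Omega(k)}$ (Vershynin, 2018, Theorem 4.4.5). So with probability $1-o(1)$, every block has $\|A\|=O(n^{-1/2})\le1$. If this fails, stop and answer arbitrarily.

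Replace each column $z$ of the block by
$$Az+(I-AA^{\top})^{1/2}z'+\lambda'v\mathbf 1,$$
where $z'$ is a fresh standard Gaussian vector.

Given the matrices $W$ and the planted positions, all new entries are independent Gaussians of variance one. In an unplanted column their mean is $\lambda'v$. In every planted column the mean vector of the block is $\lambda'(We_i+v\mathbf 1)$, where $i$ is the block's planted row. The entries of these mean vectors are i.i.d. copies of $\lambda'V$.

*Step 3.* Keep the first $m+1$ rows, which is possible because $m=O(n^6\ln n)$. Divide $[N]$ into $K=n^{15}$ groups of size $b=n^{C-15}$. Place column $j$ at a uniformly random position in group $j$, and fill all other positions with standard Gaussians. Take signs. Give each row an independent uniform label, and multiply the row by that label. Finally, replace each row independently by the easy example with probability $1-q$.

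Let $T$ be the positions of the original columns, and $J$ those of the planted columns. Up to total variation $o(1)$, the output consists of $m+1$ i.i.d. examples from $D_{J,T}$.

**The test.** Train the supposed learner on the first $m$ examples, and check whether it errs on the last. In the planted case it errs with probability at most $\rho_\infty/2-\epsilon+o(1)$.

In the unplanted case $J=\emptyset$. Take $C$ so large that $\delta^2(C-15)>15$. Then $\delta C>15$, so for large $n$,
$$(m+1)q\kappa(u)\le(1-7\delta+o(1))\,C\ln n\le(1-6\delta)\ln b.$$
Also $Kb^{-\delta^2}\to0$. By Lemma 4, the learner errs with probability at least $q/2-o(1)\ge\rho_\infty/2-\epsilon/2-o(1)$.

The test has advantage at least $\epsilon/2-o(1)$, which contradicts Assumption 1. ∎

### 6.6 Proof of Theorem 9

We average soft-margin solutions over random half-samples. Bagging was shown to give optimal rates by Larsen (2023). Our comparison of in-sample and out-of-sample margins is related to the conditional mutual information method of Steinke and Zakynthinou (2020).

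If $\rho(\frac12P,(\ln N+3)/m)=1$, use a fair coin. Otherwise apply Lemma 1 to $\frac12P$ with $r=(\ln N+2)/m$, obtaining $\eta\le1$ and $\theta$. Define
$$\psi(a)=(\theta-a/2)_+,\qquad G(a)=\max_{0\le s\le\eta}\big[s(\theta-a/2)-\ln\cosh s\big].$$
The function $G$ is nonnegative, convex, nonincreasing and $\frac12$-Lipschitz, and $G(0)\ge\Delta$.

**The booster.** For a subsample $I$, compute $f_I\in\mathcal C(\mathcal H)$ minimizing $\sum_{i\in I}\psi(y_if(x_i))$ to within $\frac12$. This objective equals
$$\max_{w\in[0,1]^I}\sum_{i\in I}w_i\big(\theta-y_if(x_i)/2\big).$$
Run online gradient ascent on $w$ against best responses in $\mathcal H$. Each best response is a weighted-error call. The regret after $k$ rounds is $O(m\sqrt k)$ (Zinkevich, 2003), so the average of $O(m^2)$ responses is accurate enough.

Draw $m^2$ independent subsamples, keeping each example with probability $\frac12$. Let $g$ be the average of the resulting $f_I$, and output rule (3). Let $\bar g=E_If_I$. Then $E|g(x)-\bar g(x)|\le1/m$, so
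$$E\,G(yg(x))\le E\,G(y\bar g(x))+1/m.\tag{9}$$

**Leaving one example out.** Fix $m+1$ examples, and let $f$ witness that the problem is a $P$-problem. For uniform $\xi\in\{\pm1\}^{m+1}$, let $f_\xi$ be the solution on $\{i:\xi_i=1\}$. Put
$$a_i=E[y_if_\xi(x_i)\mid\xi_i=-1],\qquad b_i=E[y_if_\xi(x_i)\mid\xi_i=1].$$
Thus $a_i$ is the margin on example $i$ of the vote $\bar g$ built from the other $m$ examples. By Jensen's inequality and the near-optimality of $f_\xi$,
$$\sum_i\psi(b_i)\le2E_\xi\sum_{i:\xi_i=1}\psi(y_if_\xi(x_i))\le\sum_i\psi(y_if(x_i))+1.\tag{10}$$

Let $s_i$ attain the maximum in $G(a_i)$. These numbers do not depend on $\xi$. Hence
$$
\begin{aligned}
\sum_is_i\frac{b_i-a_i}2&=E_\xi\sum_is_i\xi_iy_if_\xi(x_i)\\
&\le E_\xi\max_{h\in\mathcal H}\sum_is_i\xi_iy_ih(x_i)\le\ln N+\sum_i\ln\cosh s_i.
\end{aligned}\tag{11}
$$
The last step bounds the maximum by a log-sum-exp and applies Jensen's inequality.

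Write $\theta-a_i/2=(\theta-b_i/2)+(b_i-a_i)/2$. Eqns. 10 and 11 then give
$$\sum_iG(a_i)\le\ln N+1+\eta\sum_i\psi(y_if(x_i)).$$
Take expectations over i.i.d. examples and divide by $m+1$. With Eqn. 9 and Lemma 2, the expected error is at most
$$\frac{(\ln N+2)/m+\eta E(\theta-M/2)_+}{2\Delta}\le\frac12\,\rho\Big(\tfrac12P,\frac{\ln N+3}m\Big).$$
The second inequality of the theorem follows from $\kappa(u)\le6\kappa(u/2)$, a consequence of Eqn. 1.

**VC classes.** Only the last step of Eqn. 11 used $N$. Dudley's entropy integral and the packing bound of Haussler (1995), applied with weights proportional to $s_i^2$, give an absolute constant $C_0$ with
$$E_\xi\max_{h\in\mathcal H}\sum_is_i\xi_iy_ih(x_i)\le C_0\sqrt{d\sum_is_i^2}\le\frac{3C_0^2}4d+\frac13\sum_is_i^2.$$
Since $s^2/3\le\ln\cosh s$ on $[0,1]$, the argument goes through with $C_1=3C_0^2/4$. ∎

## 7. Conclusion

Over large base classes, a margin distribution guarantees a booster an error of half its critical mass, and no smaller error can be guaranteed. The relevant statistic is the lower-tail margin, evaluated at the fraction where it equals the chance advantage of the base class. This gives a complete comparison of margin distributions in the minimax sense. It concerns the best possible booster, and we do not claim that `AdaBoost` attains it.

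Two questions remain open. The first is whether weighted-error calls alone can reach the exact constant, or whether some of the loss in Theorem 9 is necessary. The second is the exact optimum for general $P$ when the learner knows the base class and has unlimited time.
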